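# A new upper bound on consecutive degenerate pivots, asymptotically sharp for a fixed number of degenerate arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strongly feasible bases keep the network simplex algorithm from cycling, but with an unrestricted entering variable it can still stall. Suppose that a basic solution of an uncapacitated problem has $N$ arcs of zero flow, $k$ of them basic. The standard bound on the number of consecutive degenerate pivots is then $\binom Nk$. We show that for fixed $k$ and $N\to\infty$ the true maximum is $(2+o(1))(N/2k)^k$. The formula remains valid for $k\le(\frac12-\varepsilon)\log_2N$. We also treat the case in which the graph obtained by contracting the arcs of positive flow is acyclic. There, for all $N\ge2k$, the largest number of bases in a stall lies between $2\lfloor N/2k\rfloor^k$ and $4(N/2k+2)^k$.

*Keywords*: Network simplex algorithm; Degeneracy; Strongly feasible basis; Stalling; Policy iteration.

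## 1 Introduction

A pivot of the network simplex algorithm is degenerate if it leaves the flow unchanged, and a sequence of consecutive degenerate pivots is called a stall. Cunningham [4] prevented cycling by using strongly feasible bases. Later [5] he gave an exponentially long stall, together with entering variable rules that avoid such behaviour. Let $k$ be the number of degenerate basic arcs. Goldfarb, Hao and Kai [8] found a rule with at most $k(k+1)/2$ consecutive degenerate pivots. Ahuja, Orlin, Sharma and Sokkalingam [2] reduced this number to $k$ with the help of a negative cost augmenting cycle, and Kukharenko and Sanità [9] carried that approach over to general linear programs.

Aghababazadeh and Rostamy-Malkhalifeh [1] compare such rules with the bound $\binom Nk$, where $N$ is the number of zero arcs. This bound needs no condition on the entering variable, because it only counts the possible bases. In this paper we ask how many of those bases a single stall can actually visit.

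The closest results that we know concern policy iteration on deterministic Markov decision problems with $k$ states and $a$ actions per state, which corresponds to $N=ka$. Ashutosh et al. [3] constructed an acyclic problem with an improving sequence of length $\Omega(a^{k/2})$. For discounted problems, Goenka et al. [7] proved the upper bound $\mathrm{poly}(k,a)\,\alpha^k$, where $\alpha=\frac12\big(a-1+\sqrt{(a-1)^2+4}\big)$ lies between $a-1$ and $a$. For two states they obtained $a^2/2+2a-1$. Thus the known growth per state lies between about $\sqrt a$ and $a$.

We show that for stalls it is about $a/2$ in two settings. Let $S(N,k)$ be the largest number of pivots in a stall of an uncapacitated problem with strongly feasible bases, $k$ degenerate arcs and at most $N$ zero arcs. Throughout, $N/2k$ means $N/(2k)$. Our main result is that, for each fixed $\varepsilon>0$,

$$S(N,k)=(2+o(1))\Big(\frac N{2k}\Big)^k\qquad\text{as }N\to\infty,\quad 1\le k\le\big(\tfrac12-\varepsilon\big)\log_2N. \tag{1}$$

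For fixed $k$, the ratio $S(N,k)/\binom Nk$ therefore tends to $2\,k!/(2k)^k$. For $k=2$ the constant agrees with the two-state bound of [7]. Our second result shows that the base $N/2k$ is correct up to an additive constant for all $N\ge 2k$, provided that the contracted graph is acyclic. Both upper bounds use the additivity of costs along paths, and we do not claim them for discounted problems.

Sections 2 and 3 describe a stall in terms of components. Section 4 gives the lower bound, Section 5 treats the acyclic case, and Section 6 proves (1).

## 2 Network simplex algorithm with strongly feasible bases

Consider the problem

$$\min\sum_{(p,q)}c_{pq}x_{pq}\quad\text{s.t.}\quad\sum_qx_{pq}-\sum_qx_{qp}=b_p\ \text{ for all }p,\qquad x\ge0,$$

on a connected network with $m$ nodes and $n$ arcs. A basis is a spanning tree hanging from a root $r$. An arc without flow is a *zero arc*, and a basic zero arc is *degenerate*. We use no artificial root arc, so a basis with $k$ degenerate arcs has $n-m+k+1$ zero arcs. A feasible basis is *strongly feasible* if all its degenerate arcs point towards the root.

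The dual values satisfy $w_r=0$ and $w_p-w_q=c_{pq}$ on basic arcs. An arc $(p,q)$ is *eligible* if $w_p-w_q>c_{pq}$, and any eligible arc may enter. It closes a cycle with the tree. We traverse this cycle in the direction of $(p,q)$, starting at its *apex*, the node nearest the root. The last blocking arc that we meet leaves the basis. This is Cunningham's rule, and it preserves strong feasibility [4].

## 3 The component graph of a stall

Let $T_0,T_1,\dots,T_M$ be the trees of a stall with $k\ge1$ degenerate arcs and at most $N$ zero arcs. Pivot $t$ leads from $T_{t-1}$ to $T_t$. We say that it takes place *within* a time interval if the interval contains both $t-1$ and $t$.

The arcs of positive flow belong to all the trees. They divide the nodes into $k+1$ components, numbered $0,1,\dots,k$, with the root in component $0$. The *component graph* $\Gamma$ has these components as its nodes. Its arcs are the zero arcs that join different components. Notice that $\Gamma$ may have parallel arcs or directed cycles even if the network has none. By strong feasibility, the degenerate arcs of $T_t$ form a spanning tree of $\Gamma$ directed towards $0$, which we also call $T_t$.

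Choose numbers $\pi_p$ with $\pi_r=0$ and $\pi_p-\pi_q=c_{pq}$ on the positive arcs. Then $w-\pi$ is constant on each component $v$, and we call its value the *label* $y(v)$. Give the zero arc $e=(p,q)$ the cost $c(e)=c_{pq}-\pi_p+\pi_q$ in $\Gamma$. The label of $v$ is then the cost of its *root path*, the tree path from $v$ to $0$. An arc $e$ from $u$ to $v$ is eligible exactly when $y(u)-y(v)>c(e)$.

When $(p,q)$ enters, the zero arcs traversed backwards are those between the apex and $p$. In a degenerate pivot the last of them leaves, and this is the tree arc out of the component of $p$. So a degenerate pivot replaces the tree arc out of a node $u\ne0$ of $\Gamma$ by an eligible arc from $u$ to a node that is not a descendant of $u$. Conversely, every such replacement is a degenerate pivot. From now on we work in $\Gamma$ and use three properties.

**Property 1:** A pivot whose entering arc has tail $u$ lowers the labels of $u$ and its descendants by the same positive amount. It changes no other label.

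**Property 2:** The root path of a node changes exactly when its label falls. Hence the times at which a given root path is present form an interval.

**Property 3:** If $y(u)-y(v)$ is nonincreasing on a time interval, then each arc $e$ from $u$ to $v$ enters at most once within that interval. Indeed, when $e$ enters, this difference falls strictly to $c(e)$.

The trees are distinct, and each uses one arc out of each of the nodes $1,\dots,k$. The inequality of arithmetic and geometric means therefore gives

$$M+1\le(N/k)^k. \tag{2}$$

## 4 A long sequence of consecutive degenerate pivots

We build a counter with one digit at each node. The counter of [3] resets its digits through separate partner states, which take up half of the states. Here the node that holds the next digit does this work.

**Theorem 4.1** *Let $k\ge1$ and $N\ge2k$. There is a stall with $k$ degenerate arcs and at most $N$ zero arcs such that*

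$$M+1\ge2\lfloor N/2k\rfloor^k.$$

*Its network has no parallel arcs, and its component graph is acyclic.*

**Proof.** Take positive integers $d_1,\dots,d_k$. Put $s_k=1$ and $s_i=(2d_{i+1}+2)s_{i+1}$ for $i<k$. For $1\le i\le k$ and $1\le a\le d_i$, let $\Gamma$ contain

- a *path arc* from $i$ to $i-1$, with index $a$ and cost $2as_i$;
- if $i<k$, a *skip arc* from $i+1$ to $i-1$, with index $a$ and cost $(2a+1)s_i$.

Say that a tree is *ready for* $(i,a)$ if every node other than $0$ and $i$ uses a path arc and

$$y(i)-y(i-1)\ge(2a+2)s_i.$$

Suppose that this holds and $i<k$. Since $y(i+1)\ge y(i)$, the skip arc of index $a$ from $i+1$ to $i-1$ is eligible. Enter it, and then enter the path arc of index $a$ from $i$ to $i-1$, which is also eligible. Now

$$y(i+1)-y(i)=s_i=(2d_{i+1}+2)s_{i+1},$$

so the tree is ready for $(i+1,d_{i+1})$. If $i=k$, we enter only the path arc.

Describe a tree made of path arcs by its indices $(a_1,\dots,a_k)$. Let $i$ be the last position with $a_i>1$. The tree is ready for $(i,a_i-1)$, and the pivots above lead to

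$$(a_1,\dots,a_{i-1},\,a_i-1,\,d_{i+1},\dots,d_k).$$

Starting from $(d_1,\dots,d_k)$, we thus visit all $d_1\cdots d_k$ of these trees. With $d=\lfloor N/2k\rfloor$, choose $d_1=\dots=d_{k-1}=d$ and $d_k=2d$. Then there are $2kd\le N$ arcs and at least $2d^k$ trees.

It remains to realize $\Gamma$ as a component graph. For every arc $e$ from $u$ to $v$, create a node $p_e$ with supply $1$. Give it an arc to $u$ of cost $0$ and flow $1$, and an arc to $v$ of cost $c(e)$ and flow $0$. Let the demand of each $u\in\{0,\dots,k\}$ be its out-degree in $\Gamma$, and let the root be $0$. This network has no parallel arcs, and with $\pi=0$ its component graph is $\Gamma$. ∎

If we take $d_i=\lfloor a/2\rfloor$ for all $i$, every node has at most $a$ outgoing arcs. This gives an improving sequence of at least $\lfloor a/2\rfloor^k$ policies in the model of [3], in place of $\Omega(a^{k/2})$.

## 5 The upper bound for an acyclic component graph

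In the counter, each step of a digit other than the last uses two arcs with the same head. The next theorem shows that this expense essentially cannot be avoided when $\Gamma$ is acyclic.

**Theorem 5.1** *If the component graph of a stall is acyclic, then $M+1\le4(N/2k+2)^k$.*

**Proof.** Let $D_v$ be the in-degree of $v$ in $\Gamma$. For $U\subseteq\{1,\dots,k\}$ put

$$G(U)=\prod_{v\in U}(D_v/2+2).$$

In a *configuration* on $U$, each node either uses an arc of $\Gamma$ to another node of $U$ or is a *top*. The nodes carry labels with $y(u)-y(v)=c(e)$ on the arcs in use. A *step* at $u$ lowers the labels of $u$ and its descendants by the same positive amount. It either gives $u$ a new arc into $U$, or leaves $u$ as a top afterwards. In the second case the step is *outer*. A *run* is a sequence of configurations joined by steps.

Suppose that the nodes of a set $R$ are tops with constant labels throughout a run. Deleting them gives a run on $U\setminus R$, in which the steps that enter arcs into $R$ become outer. As in Property 3, there are at most $\sum_{v\in R}D_v$ such steps.

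We claim that *a run on $U$ with $q$ outer steps has at most $(q+2)G(U)$ configurations*. We use induction on $|U|$ and then on $q$. The claim is clear for $U=\emptyset$.

If some outer step lowers all the labels, it changes no arc. Delete this step and add its amount to all later labels. The new run has one outer step and one configuration fewer, and the claim follows because $G(U)\ge1$. So assume that there is no such step.

Since $\Gamma$ is acyclic, some node $u\in U$ has no arc into $U$, and it is always a top. Cut the run into pieces at the steps at $u$. If piece $j$ has $q_j$ outer steps within it, then $\sum_j(q_j+1)=q+1$. The label of $u$ is constant in each piece. By induction, piece $j$ has at most

$$(q_j+D_u+2)\,G(U\setminus\{u\}) \tag{3}$$

configurations. There are three cases.

**Case 1:** $q_j\ge1$. Then $q_j+D_u+2\le(q_j+1)(D_u/2+2)$, so (3) is at most $(q_j+1)G(U)$.

**Case 2:** $q_j=0$ and the piece is not the last. The step at $u$ that follows it does not lower all the labels, so the piece ends with a second top $v$. The piece has no outer step, so $v$ is a top with constant label throughout it. Deleting both $u$ and $v$, we bound the number of configurations by

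$$(D_u+D_v+2)\,G(U\setminus\{u,v\})\le G(U).$$

**Case 3:** $q_j=0$ and the piece is the last. Then (3) is at most $2G(U)$.

Adding over the pieces proves the claim.

The stall is a run on $\{1,\dots,k\}$ with at most $D_0$ outer steps. Hence $M+1\le2\prod_{v=0}^k(D_v/2+2)$. Some node has in-degree zero and contributes the factor $2$. The other $k$ factors have mean at most $N/2k+2$, which proves the theorem. ∎

## 6 The upper bound for an arbitrary component graph

When $\Gamma$ has cycles, two nodes can take turns at being the ancestor of all the others. An arc might then serve as a path arc at one time and as a skip arc at another, and the argument of Section 5 fails. We show that such sharing gains nothing in the leading term.

**Theorem 6.1** *If $k\ge2$ and $N\ge k^3$, then every stall satisfies*

$$M\le2\Big(\frac N{2k}\Big)^k+14k^3\Big(\frac Nk\Big)^{k-1/2}.$$

We shall set aside a small number of pivots and give each remaining pivot $2^{k-1}$ codes. A code is a set of $k$ arcs from which the pivot can be recovered, and there are at most $(N/k)^k$ codes in all.

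Put $\lambda=N/k$, so that $\lambda\ge k^2$. We identify parallel arcs of equal cost, which leaves a valid pivot sequence of the same length. Thus parallel arcs have distinct costs.

Apply Maclaurin's inequality to the out-degrees of $1,\dots,k$. It shows that there are at most $\binom kj\lambda^j$ sets of $j$ arcs with distinct tails among these nodes.

Call a time $t\ge1$ *deep* if the tail of the arc entered by pivot $t$ has a root path of $k$ arcs in $T_t$. By Property 2, the other pivots create distinct root paths with fewer than $k$ arcs. (Counting pivots by paths is also the starting point of [7].) So the number of pivots that are not deep is at most

$$(\lambda+1)^k-\lambda^k\le k(\lambda+1)^{k-1}\le2k\lambda^{k-1}. \tag{4}$$

At a deep time $t$ the tree is a path. Its *order* is the list $\sigma=(v_0,v_1,\dots,v_k)$ of its nodes, starting from $v_0=0$. Let $e_i(t)$ be its arc from $v_i$ to $v_{i-1}$. Pivot $t$ enters $e_k(t)$ and lowers only $y(v_k)$.

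For an order $\sigma$, let $\mu_i$ be the number of arcs of $\Gamma$ from $v_i$ to $v_{i-1}$, and put

$$P_i(\sigma)=\prod_{h\ne i}\mu_h\quad(1\le i\le k),\qquad Q_i(\sigma)=\prod_{h\ne i-1,\,i}\mu_h\quad(2\le i\le k).$$

Also put $Q_1(\sigma)=0$. Then

$$\sum_{\sigma,i}P_i(\sigma)\le k^2\lambda^{k-1},\qquad\sum_{\sigma,i}Q_i(\sigma)\le k^3\lambda^{k-2}. \tag{5}$$

Indeed, an object counted by the first sum is determined by its $k-1$ arcs, which have distinct tails, and by one of at most $k$ choices of $v_{i-1}$. An object counted by the second is determined by its $k-2$ arcs, the order of the two missing tails, and $v_{i-2}$.

### 6.1 Blocks and markers

Until the end of Section 6.3 we fix an order $\sigma$, and "deep time" means a deep time with this order.

We define nested partitions of time into intervals. The only *$0$-block* is $\{0,\dots,M\}$. For $1\le i<k$, the *$i$-blocks* are obtained by cutting each $(i-1)$-block at every pivot that lowers $y(v_i)$ but not all of $y(v_{i+1}),\dots,y(v_k)$. The *$k$-blocks* are the single times. Write $B_i(t)$ for the $i$-block that contains $t$. By Property 1,

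$$y(v_j)-y(v_i)\ \text{ is nonincreasing on each $i$-block, for all }j>i. \tag{6}$$

Let $t$ be deep and $1\le i<k$. Suppose that some arc from $\{v_{i+1},\dots,v_k\}$ to $v_{i-1}$ enters within $B_i(t)$. The first such arc is the *partner* $f_i(t)$. The *markers* of $t$ at level $i$ are $e_i(t)$ and, if it exists, $f_i(t)$. At level $k$ the only marker is $e_k(t)$. Every marker at level $i$ has head $v_{i-1}$ and is in the tree at some time of $B_i(t)$.

**Lemma 6.2** *Let $t$ be deep and $1\le i\le k$. The block $B_{i-1}(t)$ and any one marker of $t$ at level $i$ determine $B_i(t)$.*

**Proof.** The tail of the marker shows whether it is a partner. A partner enters within $B_i(t)$. By (6) and Property 3, it enters only once within $B_{i-1}(t)$, so it determines $B_i(t)$. Similarly, $e_k(t)$ enters only once within $B_{k-1}(t)$. It does so at pivot $t$, which lowers only $y(v_k)$ and therefore lies within that block.

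Now consider $e_i(t)$ with $i<k$. A pivot at which $B_{i-1}(t)$ is cut lowers $y(v_i)$ and leaves some $y(v_j)$ with $j>i$ unchanged. By (6) it cannot lower $y(v_{i-1})$. Hence the nonincreasing difference $y(v_i)-y(v_{i-1})$ falls strictly at each cut. It equals $c(e_i(t))$ in only one $i$-block of $B_{i-1}(t)$. ∎

It follows that $e_1(t),\dots,e_i(t)$ determine $B_i(t)$. Also, $B_i(t)$ and $e_{i+1}(t),\dots,e_k(t)$ determine $t$. In particular, at most $\mu_1\cdots\mu_i$ of the $i$-blocks contain a deep time, and each contains at most $\mu_{i+1}\cdots\mu_k$ deep times.

### 6.2 The exceptional pivots

**Lemma 6.3** *For $1\le i<k$, at most $P_i(\sigma)+NQ_i(\sigma)$ deep times have no partner at level $i$.*

**Proof.** Group the deep times by their prefix $(e_1,\dots,e_{i-1})$. From each group discard the times in the last $i$-block that the group meets. This discards at most $P_i(\sigma)$ times.

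For a remaining time $t$ there is a deep time $t'$ with the same prefix in a later $i$-block. Both lie in the same $(i-1)$-block, and by Property 2 the prefix stays in the tree from $t$ to $t'$. The pivot that follows $B_i(t)$ therefore lowers $y(v_i)$ but not all of $y(v_{i+1}),\dots,y(v_k)$.

Thus $v_{i+1},\dots,v_k$ are all descendants of $v_i$ at time $t$, but not at the end of $B_i(t)$. The first pivot after $t$ that destroys this property enters an arc from $\{v_{i+1},\dots,v_k\}$ to $\{v_0,\dots,v_{i-1}\}$. If $t$ has no partner, then $i\ge2$ and the head of this arc lies in $\{v_0,\dots,v_{i-2}\}$.

While a given prefix $(e_1,\dots,e_{i-2})$ is present, these heads have constant labels. By Property 3 there are at most $N$ such pivots in that period, and each lies within at most one $i$-block. So the remaining times without a partner lie in at most $N\mu_1\cdots\mu_{i-2}$ of the $i$-blocks. Their number is at most $NQ_i(\sigma)$. ∎

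Put $K=\lceil\sqrt\lambda\,\rceil$. Sort each class of parallel arcs by cost and divide it into consecutive *bins* of $K$ arcs, the last bin being possibly smaller. The *width* $s(g)$ of an arc $g$ is the difference between the largest and the smallest cost in its bin. Widths do not depend on $\sigma$. The number of bins with a given head is at most $N/K+k\le2k\sqrt\lambda$.

Let $g$ be a marker of a deep time $t$ at level $i$. We define two further kinds of exception.

(i) Consider the level-$i$ markers of all deep times in $B_{i-1}(t)$ that have the same tail as $g$. We call $g$ *extreme* if it lies in the cheapest or the most expensive bin that these markers meet.

(ii) The *$i$-line* of $t$ consists of the deep times that agree with $t$ in all arcs $e_h$ with $h\ne i$. Consider the times on this line that have a level-$i$ marker in the bin of $g$. We call $g$ *marginal for $t$* if $t$ is among the first two or the last two of them.

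An $(i-1)$-block has at most $2kK\le4k\sqrt\lambda$ extreme arcs, and each determines one $i$-block. So at most $4k\sqrt\lambda\,P_i(\sigma)$ deep times have an extreme marker at level $i$. There are at most $P_i(\sigma)$ different $i$-lines. So at most $8k\sqrt\lambda\,P_i(\sigma)$ deep times have a marginal marker at level $i$.

A deep time is *regular* if it has a partner at every level $i<k$ and none of its markers is extreme or marginal. We add our estimates over all levels and all orders, using (4), (5), $N=k\lambda$ and $\lambda\ge k^2$. The number of pivots that are not regular is at most

$$(2k+k^2+k^4)\lambda^{k-1}+12k^3\lambda^{k-1/2}\le14k^3\lambda^{k-1/2}. \tag{7}$$

### 6.3 The order of the markers

**Lemma 6.4** *Let $t$ be regular and $1\le i<k$. If $g$ and $g'$ are markers of $t$ at levels $i$ and $i+1$ respectively, then $s(g)>s(g')$.*

**Proof.** By Lemma 6.2, the times on an $i$-line lie in one $(i-1)$-block and in different $i$-blocks. Since $g$ is not marginal, the $i$-line of $t$ contains times

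$$t_1<t_2<t<t_3<t_4$$

such that $t_1$ and $t_4$ have level-$i$ markers $g_1$ and $g_4$ in the bin of $g$. The trees at $t_2$ and $t_3$ differ only in their $i$-th arc. Between these two times, $y(v_{i-1})$ is therefore unchanged, and each of $y(v_i),\dots,y(v_k)$ falls by exactly

$$\Delta=c(e_i(t_2))-c(e_i(t_3)).$$

Let $x$ be the tail of $g$. The arc $g_1$ is in the tree at a time of $B_i(t_1)$, which is before $t_2$. The arc $g_4$ is in the tree at a time of $B_i(t_4)$, which is after $t_3$. All these times lie in $B_{i-1}(t)$, where $y(x)-y(v_{i-1})$ is nonincreasing. Hence

$$s(g)\ge c(g_1)-c(g_4)\ge\Delta.$$

Let $x'$ be the tail of $g'$. Since $g'$ is not extreme, an arc parallel to it from a more expensive bin and another from a cheaper bin are in the tree at times of $B_i(t)$. By (6), the difference $y(x')-y(v_i)$ falls by more than $s(g')$ during $B_i(t)$. As $y(v_i)$ never rises, $y(x')$ also falls by more than $s(g')$. But $B_i(t)$ lies between $t_2$ and $t_3$, so $\Delta>s(g')$. ∎

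### 6.4 The number of consecutive degenerate pivots

We now consider all orders together. Call a set of $k$ arcs of $\Gamma$ *admissible* if it satisfies two conditions:

(i) its arcs have distinct heads and distinct widths;

(ii) the tail of its arc of smallest width is the one node of $\Gamma$ that is not among these heads.

The next proof uses the weight-shifting argument of Motzkin and Straus [10], in the form given for hypergraphs by Frankl and Rödl [6].

**Lemma 6.5** *There are at most $(N/k)^k$ admissible sets.*

**Proof.** We may assume that there is at least one. Give each arc $g$ a variable $z_g$, and put

$$F(z)=\sum_{C\text{ admissible}}\ \prod_{g\in C}z_g.$$

Let $F^*$ be the maximum of $F$ subject to $z\ge0$ and $\sum_gz_g=1$. Taking all variables equal shows that there are at most $N^kF^*$ admissible sets.

Choose a maximizer whose support $Z$ is as small as possible. Any two arcs of $Z$ lie together in an admissible subset of $Z$. Otherwise $F$ would be affine under a transfer of weight between them, and one of the two weights could be made zero without lowering $F$. In particular, the arcs of $Z$ have distinct heads, so $k\le|Z|\le k+1$.

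Suppose that $|Z|=k+1$. Let $g$ be an arc of smallest width in $Z$, and let $h\in Z$ be the arc whose head is the tail of $g$. We have $h\ne g$, because $\Gamma$ has no loops. By (ii), no admissible subset of $Z$ contains both $g$ and $h$, a contradiction. Hence $|Z|=k$ and $F^*=\prod_{g\in Z}z_g\le k^{-k}$. ∎

**Proof of Theorem 6.1.** A *code* of a regular time $t$ is a set that contains one marker of $t$ from each level. There are two choices at each level below $k$, so $t$ has $2^{k-1}$ codes.

By Lemma 6.4, the widths in a code decrease strictly with the level. The heads are $v_0,\dots,v_{k-1}$, and the arc of smallest width is $e_k(t)$, whose tail is $v_k$. So every code is admissible.

A code also determines its time. Sorting its arcs by decreasing width and reading their heads recovers the order $\sigma$. Lemma 6.2 then gives $B_1(t),B_2(t),\dots,B_k(t)=\{t\}$ in turn.

By Lemma 6.5 there are at most $2^{1-k}(N/k)^k=2(N/2k)^k$ regular times. Adding (7) completes the proof. ∎

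**Corollary 6.6** *Fix $\varepsilon>0$. As $N\to\infty$, we have $S(N,k)=(2+o(1))(N/2k)^k$ uniformly for $1\le k\le(\frac12-\varepsilon)\log_2N$.*

**Proof.** Theorem 4.1 gives the lower bound with relative error $O(k^2/N)$. For $k=1$ the upper bound is (2). For $k\ge2$, Theorem 6.1 gives it with relative error at most $7\cdot2^kk^{7/2}/\sqrt N$, which tends to zero in the stated range. ∎

## 7 Conclusion

We have determined the longest stall of the network simplex algorithm on uncapacitated problems with strongly feasible bases, including its leading constant, when $k$ is fixed or at most $(\frac12-\varepsilon)\log_2N$. Its length is asymptotically a fraction $2^{1-k}$ of the bound (2) on the number of strongly feasible bases. It is attained on networks without parallel arcs and with an acyclic component graph. For acyclic component graphs, the base $N/2k$ is correct up to an additive constant for all $N\ge2k$.

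For larger $k$ and component graphs with cycles, our results give only $2\lfloor N/2k\rfloor^k\le S(N,k)+1\le(N/k)^k$. Whether the base is still asymptotic to $N/2k$ whenever $N/k\to\infty$ is left open.
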